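# Integral Probability Metrics on submanifolds: an elementary proof of the interpolation inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Stéphanovitch's interpolation inequality for Hölder Integral Probability Metrics (IPMs). If $\mu$ and $\mu^\star$ have $\beta$-smooth densities on two closed $(\beta+1)$-smooth submanifolds, then $d_{\mathcal H^\gamma_1}(\mu,\mu^\star)\le C\,d_{\mathcal H^\eta_1}(\mu,\mu^\star)^{\frac{\beta+\gamma}{\beta+\eta}}$ for all $1\le\gamma\le\eta$. The proof writes both manifolds locally as graphs over one plane and exhibits an explicit test function. Its tools are convolution, Taylor's formula and the inverse function theorem. It also removes the logarithmic factor of the original statement and needs no lower bound on the densities.

**Keywords:** integral probability metrics, interpolation inequality, submanifolds, kernel smoothing.

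## 1 Introduction

Probability measures carried by different submanifolds of $\mathbb R^p$ are typically mutually singular. Inference on an unknown manifold therefore measures errors through test functions (Divol, 2022; Tang and Yang, 2023), that is, with Integral Probability Metrics (Müller, 1997). For $s\ge0$ with integer part $\lfloor s\rfloor$ and $f\in C^{\lfloor s\rfloor}$, set

$$\|f\|_{\mathcal H^s}=\sum_{|\nu|\le\lfloor s\rfloor}\|\partial^\nu f\|_\infty+\sum_{|\nu|=\lfloor s\rfloor}\sup_{x\ne y}\frac{|\partial^\nu f(x)-\partial^\nu f(y)|}{\min\{1,|x-y|^{s-\lfloor s\rfloor}\}},$$

with a maximum over coordinates when $f$ is vector valued. Let $\mathcal H^s_K$ be the ball of radius $K$ for this norm. The Hölder IPM of order $s$ is

$$d_{\mathcal H^s_1}(\mu,\mu^\star)=\sup_{h\in\mathcal H^s_1(\mathbb R^p,\mathbb R)}\int h\,d(\mu-\mu^\star),$$

and the test function $h$ is called a potential. For compactly supported $\beta$-smooth Lebesgue densities and $\gamma\le\eta$, classical interpolation gives

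$$d_{\mathcal H^\gamma_1}(\mu,\mu^\star)\lesssim d_{\mathcal H^\eta_1}(\mu,\mu^\star)^{\frac{\beta+\gamma}{\beta+\eta}}.\tag{1}$$

Stéphanovitch, Aamari and Levrard (2024) found that (1) persists, up to logarithms, for measures on two different embedded tori when $1\le\gamma\le\eta=\beta+1$. Stéphanovitch (2024, Theorem 9) extended this to all closed submanifolds and all $1\le\gamma\le\eta$. That theorem underlies the generative estimator of Stéphanovitch (2025).

Its proof, the only one we know of, first shows that the manifolds are close and builds a diffeomorphism between them from a manifold reconstruction theorem. It then parametrizes the measures using Caffarelli's regularity theory and interpolates between Besov spaces with wavelets. Finally it estimates a potential on a thin region between the manifolds and extends it by Whitney's theorem.

The proof given here needs none of these steps. It rests on two observations.

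- Any two $d$-planes are graphs of slope at most one over a common $d$-plane. Both manifolds are therefore locally graphs over one plane, whether or not they are close (Proposition 3).
- The mean gap between two graphs is detected, up to an error $\epsilon^{\beta+1}$, by an explicit potential that is defined on the whole space and is smooth at scale $\epsilon$ (Lemma 4).

We keep two ideas from the papers above. One is to split the cost into a term for the supports and a term for the densities. The other is to pair the displacement between the supports with a regularization of its direction. Comparing probability metrics by smoothing and then optimizing the bandwidth is also a well-known method (see for example Bally and Caramellino, 2014; Chae and Walker, 2020).

Section 2 states the assumptions and the theorem, and Section 3 proves it. Section 4 draws a statistical consequence, and Section 5 illustrates the construction and checks sharpness. Two routine verifications are placed in the appendix.

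## 2 Preliminaries and main results

### 2.1 Setting

Fix integers $1\le d<p$ and real numbers $\beta>0$ and $K>1$. We write $|\cdot|$ for the Euclidean norm and $B^q(x,r)$ for open balls of $\mathbb R^q$. Let $\mathcal M\subset\mathbb R^p$ be a $d$-dimensional submanifold, compact and without boundary. For $x\in\mathcal M$, put $U_x=\mathcal M\cap B^p(x,K^{-1})$. For $z\in U_x$, let $\varphi_x(z)$ be the orthogonal projection of $z-x$ on the tangent space $\mathcal T_x(\mathcal M)$, which we identify isometrically with $\mathbb R^d$.

**Definition 1.** $\mathcal M$ satisfies the *$(\beta+1,K)$-manifold condition* if it lies in $B^p(0,K)$ and each $\varphi_x$ is a diffeomorphism from $U_x$ onto its image, with $\varphi_x^{-1}\in\mathcal H^{\beta+1}_K$.

**Definition 2.** A probability measure $\mu$ on $\mathcal M$ is *$(\beta,K)$-smooth* if it has a density $f_\mu$ with respect to the volume measure such that $f_\mu\circ\varphi_x^{-1}\in\mathcal H^\beta_K$ for all $x\in\mathcal M$.

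If the regularity of $f_\mu$ is instead measured through an extension to $\mathbb R^p$, the chain rule gives Definition 2 with a larger constant. These are the assumptions of Stéphanovitch (2024), except that we require neither $f_\mu\ge K^{-1}$ nor $\beta\ge1$.

### 2.2 Main results

Fix $1\le\gamma\le\eta$. The letter $C$ stands for constants that depend only on $p,d,\beta,K,\gamma,\eta$, and $C_j$ may also depend on $j$. Their values can change at each occurrence. (A dependence on $\eta$ is also present in the original proof, through its threshold $C_\eta$.)

**Theorem 6.** *Let $\mathcal M,\mathcal M^\star$ satisfy the $(\beta+1,K)$-manifold condition, and let $\mu,\mu^\star$ be $(\beta,K)$-smooth probability measures on $\mathcal M,\mathcal M^\star$. Then*

$$d_{\mathcal H^\gamma_1}(\mu,\mu^\star)\le C\,d_{\mathcal H^\eta_1}(\mu,\mu^\star)^{\frac{\beta+\gamma}{\beta+\eta}}.$$

In Stéphanovitch (2024, Theorem 9), the right-hand side carries an additional power of $\log(1+d_{\mathcal H^\eta_1}(\mu,\mu^\star)^{-1})$. Since $d_{\mathcal H^\eta_1}\le2$, this logarithm is at least $\log(3/2)$, so Theorem 6 contains that result.

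### 2.3 Kernel smoothing and additional notations

Let $N=\lceil2\beta+\eta\rceil$. In each dimension $q$, fix an even $k\in C_c^\infty(B^q(0,1))$ such that $\int kQ=Q(0)$ for all polynomials $Q$ of degree at most $N$. For instance, take a radial bump $\omega\ge0$ and multiply it by the polynomial of degree at most $N$ that represents $Q\mapsto Q(0)$ in $L^2(\omega)$. Given a scale $\epsilon\in(0,1]$, write

$$Sf(x)=\int k(y)f(x-\epsilon y)\,dy.$$

No constant will depend on $\epsilon$. The operator $S$ is symmetric for the $L^2$ pairing and fixes polynomials of degree at most $N$. The value $Sf(x)$ only involves $f$ on $B^q(x,\epsilon)$. The following bounds are standard and are proved in Appendix A.

**Lemma 1.** *Let $0\le s\le N$ and $f\in\mathcal H^s_C(\mathbb R^q)$.*

*i) We have $\|f-Sf\|_\infty\le C\epsilon^s$, $\|Sf\|_{\mathcal H^s}\le C$, and $\|\nabla^jSf\|_\infty\le C_j\epsilon^{s-j}$ for all integers $j>s$.*

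*ii) If $s\le\eta$ and $f$ is smooth with $\|\nabla^jf\|_\infty\le C_j\epsilon^{s-j}$ for all integers $j>s$, then $\|f\|_{\mathcal H^\eta}\le C\epsilon^{s-\eta}$.*

**Definition 3.** A smooth map $F$ between Euclidean spaces is *$\epsilon$-regular* if $|F(0)|\le C$ and $\|\nabla^jF\|_\infty\le C_j\epsilon^{1-j}$ for all $j\ge1$.

The second condition says that all derivatives of positive order of $x\mapsto\epsilon^{-1}F(\epsilon x)$ are bounded independently of $\epsilon$. This rescaling commutes with sums and compositions, so both operations preserve $\epsilon$-regularity. By Lemma 1 i), $Sf$ is $\epsilon$-regular whenever $f\in\mathcal H^1_C$.

## 3 Walk-through of the proof of Theorem 6

The plan is to replace a potential in $\mathcal H^1_1$ by an $\epsilon$-regular one, while lowering its integral against $\mu-\mu^\star$ by at most $C\epsilon^{\beta+1}$. We do this first for Lebesgue densities and then for measures on submanifolds.

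### 3.1 The classical estimate

For densities it suffices to smooth twice. This is the "twicing" device of kernel estimation (Stuetzle and Mittal, 1979). Bias bounds of the same type appear in Giné and Nickl (2008).

**Lemma 2.** *Let $\ell\in\mathcal H^1_C(\mathbb R^d)$, and let $b\in\mathcal H^\beta_C(\mathbb R^d)$ be supported in a ball of radius $1$. Then $\tilde\ell=2S\ell-S^2\ell$ is $\epsilon$-regular and*

$$\int\ell\,b\le\int\tilde\ell\,b+C\epsilon^{\beta+1}.$$

*Proof.* Both $\ell$ and $S\ell$ lie in $\mathcal H^1_C$, so $\tilde\ell$ is $\epsilon$-regular. Since $\ell-\tilde\ell=(\mathrm{Id}-S)^2\ell$ and $S$ is symmetric,

$$\int(\ell-\tilde\ell)\,b=\int(\ell-S\ell)(b-Sb).$$

The last integrand is supported in a ball of radius $2$ and is bounded by $C\epsilon\cdot\epsilon^\beta$. ∎

### 3.2 Proof of the main result

From now on, $\mu$ and $\mu^\star$ are as in Theorem 6.

#### 3.2.1 Integration on both manifolds via a common plane

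**Proposition 3.** *There is $r\in(0,1)$, depending only on $p,d,\beta,K$, with the following property. Let $\rho\in\mathcal H^\beta_C(\mathbb R^p)$ be nonnegative and compactly supported in a ball $B^p(y,r)$. Then there exist*

- *orthonormal coordinates $(u,v)\in\mathbb R^d\times\mathbb R^{p-d}$ on $\mathbb R^p$,*
- *maps $g,g^\star\in\mathcal H^{\beta+1}_C(\mathbb R^d,\mathbb R^{p-d})$,*
- *nonnegative weights $a,a^\star\in\mathcal H^\beta_C(\mathbb R^d)$, supported in a common ball of radius $1$,*

*such that for every continuous $h$,*

$$\int h\rho\,d\mu=\int h(u,g(u))\,a(u)\,du,\qquad\int h\rho\,d\mu^\star=\int h(u,g^\star(u))\,a^\star(u)\,du.\tag{2}$$

One takes the plane halfway between a tangent plane of $\mathcal M$ and a tangent plane of $\mathcal M^\star$, and applies the inverse function theorem. The details are in Appendix B.

#### 3.2.2 Existence of a smooth potential for the gap between the graphs

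The next lemma is the heart of the proof. It will be applied to the gap $w=g-g^\star$.

**Lemma 4.** *Let $w\in\mathcal H^{\beta+1}_C(\mathbb R^d,\mathbb R^{p-d})$, and let $a\in\mathcal H^\beta_C(\mathbb R^d)$ be nonnegative and supported in a ball $B$ of radius $1$. There is an $\epsilon$-regular $G:\mathbb R^d\times\mathbb R^{p-d}\to\mathbb R$ with $G(\cdot,0)=0$ and*

$$\int a|w|\le\int G(u,w(u))\,a(u)\,du+C\epsilon^{\beta+1}.$$

*Proof.* Let $E=\{u\in B:|w(u)|\le2\epsilon\}$ and $L=2+\|\nabla w\|_\infty$, so that

$$|w|\le L\epsilon\quad\text{on the $\epsilon$-neighborhood of }E.\tag{3}$$

Let $\sigma=\mathbf 1_E\,w/|w|$, with $\sigma=0$ where $w=0$. Fix a smooth $\chi:\mathbb R^{p-d}\to[0,1]$ equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$. Define

$$G(u,z)=|z|\Big(1-\chi\Big(\frac z\epsilon\Big)\Big)+\langle S\sigma(u),z\rangle\,\chi\Big(\frac z{L\epsilon}\Big).\tag{4}$$

Then $G(\cdot,0)=0$, and

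$$\epsilon^{-1}G(\epsilon u,\epsilon z)=|z|(1-\chi(z))+\big\langle(k*\sigma(\epsilon\,\cdot))(u),z\big\rangle\,\chi(z/L).$$

As $|\sigma|\le1$, the derivatives of order $j\ge1$ of this function are bounded by $C_j$. Hence $G$ is $\epsilon$-regular.

Now put $z=w(u)$ in (4). The first term is nonnegative, and it equals $|w(u)|$ on $B\setminus E$. In the second term, (3) shows that the cutoff equals $1$ wherever $S\sigma(u)\ne0$. Using $a\ge0$ and the symmetry of $S$, we get

$$\int G(u,w(u))\,a(u)\,du\ge\int_{B\setminus E}a|w|+\int_E\langle\sigma,S(aw)\rangle.$$

Since $\langle\sigma,aw\rangle=a|w|$ on $E$, it remains to show that

$$|S(aw)-aw|\le C\epsilon^{\beta+1}\quad\text{on }E.\tag{5}$$

Fix $u\in E$. Let $A$ and $W$ be the Taylor polynomials of $a$ and $w$ at $u$, of degrees $\lfloor\beta\rfloor$ and $\lfloor\beta\rfloor+1$. On $B^d(u,\epsilon)$, Taylor's formula and (3) give

$$|aw-AW|\le|a-A|\,|w|+|A|\,|w-W|\le C\epsilon^\beta\cdot L\epsilon+C\epsilon^{\beta+1}.$$

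The polynomial $AW$ has degree at most $N$, so $S(AW)(u)=a(u)w(u)$. Therefore $S(aw)(u)-a(u)w(u)=S(aw-AW)(u)$, and (5) follows. ∎

The product $aw$ is only $\beta$-smooth, yet (5) has order $\beta+1$, because on $E$ the Taylor remainder of $a$ is multiplied by a gap of size $\epsilon$. This is why no transport map is needed to flatten the density, and why the density may vanish.

#### 3.2.3 Splitting the cost into a gap term and a weight term

**Proposition 5.** *Let $D=d_{\mathcal H^\eta_1}(\mu,\mu^\star)$. For all $\epsilon\in(0,1]$,*

$$d_{\mathcal H^1_1}(\mu,\mu^\star)\le C\big(\epsilon^{\beta+1}+\epsilon^{1-\eta}D\big).$$

*Proof.* Choose finitely many smooth nonnegative functions that sum to $1$ on $B^p(0,K)$, each compactly supported in a ball of radius $r$ centered in $B^p(0,K)$. This choice depends only on $p$, $r$ and $K$. It suffices to bound $\int h\rho\,d(\mu-\mu^\star)$ for $h\in\mathcal H^1_1$ and $\rho$ one of these functions.

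Apply Proposition 3, and set $w=g-g^\star$ and $\ell(u)=h(u,g^\star(u))$, so that $\ell\in\mathcal H^1_C$. Take $G$ from Lemma 4, and $\tilde\ell$ from Lemma 2 with $b=a-a^\star$. As $h$ is $1$-Lipschitz,

$$\begin{aligned}\int h\rho\,d(\mu-\mu^\star)&\le\int a|w|+\int\ell\,(a-a^\star)\\&\le\int G(u,w(u))\,a(u)\,du+\int\tilde\ell\,(a-a^\star)+C\epsilon^{\beta+1}\\&=\int\big[G(u,v-g^\star(u))+\tilde\ell(u)\big]\rho\,d(\mu-\mu^\star)+C\epsilon^{\beta+1}.\end{aligned}$$

The last line uses (2) and $G(\cdot,0)=0$. Since $G$ is $C$-Lipschitz and $\|g^\star-Sg^\star\|_\infty\le C\epsilon^{\beta+1}$, the bracket is uniformly within $C\epsilon^{\beta+1}$ of

$$H(u,v)=G\big(u,v-Sg^\star(u)\big)+\tilde\ell(u).$$

The function $H$ is built from $\epsilon$-regular maps by sums and compositions, so it is $\epsilon$-regular. In particular $|H|\le C$ on the support of $\rho$. Leibniz's rule and Lemma 1 ii) with $s=1$ give $\|\rho H\|_{\mathcal H^\eta}\le C\epsilon^{1-\eta}$. Hence $\int H\rho\,d(\mu-\mu^\star)\le C\epsilon^{1-\eta}D$. ∎

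We can now conclude.

**Theorem 6.** *Under the assumptions of Section 2.2, $d_{\mathcal H^\gamma_1}(\mu,\mu^\star)\le C\,D^{\frac{\beta+\gamma}{\beta+\eta}}$.*

*Proof.* Let $h\in\mathcal H^\gamma_1$. Lemma 1 i), applied to $h$ and to its first derivatives, gives $\|h-Sh\|_{\mathcal H^1}\le C\epsilon^{\gamma-1}$. Parts i) and ii) together give $\|Sh\|_{\mathcal H^\eta}\le C\epsilon^{\gamma-\eta}$. Writing $h=(h-Sh)+Sh$ and using Proposition 5,

$$d_{\mathcal H^\gamma_1}(\mu,\mu^\star)\le C\epsilon^{\gamma-1}d_{\mathcal H^1_1}(\mu,\mu^\star)+C\epsilon^{\gamma-\eta}D\le C\big(\epsilon^{\beta+\gamma}+\epsilon^{\gamma-\eta}D\big).$$

If $D=0$, let $\epsilon\to0$. Otherwise take $\epsilon=(D/2)^{1/(\beta+\eta)}$, which lies in $(0,1]$ because $D\le2$. ∎

## 4 A direct application: estimation on an unknown submanifold

Let $d\ge2$ and $\beta\ge1$. Let $\mathcal F$ be the model of Stéphanovitch (2024), which consists of the measures of Theorem 6 with density at least $K^{-1}$. Denote by $\mu_n^\star$ the empirical measure of $n\ge2$ independent draws from $\mu^\star\in\mathcal F$. That paper studies a minimizer $\hat\mu$ of $d_{\mathcal H^{d/2}_1}(\cdot,\mu^\star_n)$ over $\mathcal F$, using the bound

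$$\mathbb E\,d_{\mathcal H^{d/2}_1}(\mu_n^\star,\mu^\star)\le Cn^{-1/2}\log n,$$

which it takes from Tang and Yang (2023).

With Theorem 6, the same argument yields an explicit power of the logarithm. The triangle inequality gives $d_{\mathcal H^{d/2}_1}(\hat\mu,\mu^\star)\le2\,d_{\mathcal H^{d/2}_1}(\mu^\star_n,\mu^\star)$. Theorem 6 with $\eta=d/2$ and Jensen's inequality then give, for $1\le\gamma\le d/2$,

$$\mathbb E\,d_{\mathcal H^\gamma_1}(\hat\mu,\mu^\star)\le C\Big(\frac{\log^2n}{n}\Big)^{\frac{\beta+\gamma}{2\beta+d}}.$$

## 5 Examples illustrating Lemma 4 and Theorem 6

### 5.1 The shape of the potential

Take $d=1$, $p=2$ and $w(u)=n^{-\beta-1}\sin(nu)$. This is the local form of the oscillating circle in Stéphanovitch (2024, Section 5). With $\epsilon=1/n$ we have $E=B$, so $S\sigma$ is a smoothed square wave, and near the two graphs $G(u,z)=S\sigma(u)\,z$.

Without a cutoff, the $j$-th derivatives of this product would have size $n^j$ at $|z|\approx1$. The cutoff in (4) confines it to $|z|\lesssim1/n$, which lowers them to $n^{j-1}$ and leaves its values on the graphs unchanged. The cutoff thus does the job of Whitney's extension theorem in the original proof.

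### 5.2 Sharpness

On the unit circle, let $\mu^\star$ be uniform and let $\mu_n$ have density $(1+n^{-\beta}\cos n\theta)/(2\pi)$. These measures satisfy our assumptions with $K$ independent of $n$.

The $n$-th Fourier coefficient of a periodic function in $\mathcal H^\eta_C$ is at most $Cn^{-\eta}$, so $d_{\mathcal H^\eta_1}(\mu_n,\mu^\star)\le Cn^{-\beta-\eta}$. Testing against $n^{-\gamma}\cos n\theta$ times a fixed radial cutoff gives $d_{\mathcal H^\gamma_1}(\mu_n,\mu^\star)\ge C^{-1}n^{-\beta-\gamma}$. Along this sequence the two sides of Theorem 6 have the same order and tend to $0$, so the inequality is sharp up to its constant.

## References

V. Bally and L. Caramellino. On the distances between probability density functions. *Electronic Journal of Probability*, 19, 2014.

Å. Björck and G. H. Golub. Numerical methods for computing angles between linear subspaces. *Mathematics of Computation*, 27, 1973.

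M. Chae and S. G. Walker. Wasserstein upper bounds of the total variation for smooth densities. *Statistics & Probability Letters*, 163, 2020.

V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probability Theory and Related Fields*, 183, 2022.

E. Giné and R. Nickl. Uniform central limit theorems for kernel density estimators. *Probability Theory and Related Fields*, 141, 2008.

A. Müller. Integral probability metrics and their generating classes of functions. *Advances in Applied Probability*, 29, 1997.

A. Stéphanovitch. Integral Probability Metrics on submanifolds: interpolation inequalities and optimal inference. arXiv:2406.01268, 2024.

A. Stéphanovitch. Generative model for optimal density estimation on unknown manifold. arXiv:2506.19587, 2025.

A. Stéphanovitch, E. Aamari and C. Levrard. Wasserstein generative adversarial networks are minimax optimal distribution estimators. *Annals of Statistics*, 52, 2024. arXiv:2311.18613.

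W. Stuetzle and Y. Mittal. Some comments on the asymptotic behavior of robust smoothers. In *Smoothing Techniques for Curve Estimation*, Lecture Notes in Mathematics 757, Springer, 1979.

R. Tang and Y. Yang. Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Annals of Statistics*, 51, 2023. arXiv:2202.09030.

## Appendix A. Proof of the smoothing bounds (Lemma 1)

i) Let $Q$ be the Taylor polynomial of $f$ at $x$ of degree $\lfloor s\rfloor$. Then $SQ=Q$, and $|f-Q|\le C\epsilon^s$ on $B^q(x,\epsilon)$. The first bound follows from $Sf(x)-f(x)=S(f-Q)(x)$. The second holds because $\|Sf\|_{\mathcal H^s}\le\|k\|_{L^1}\|f\|_{\mathcal H^s}$. For $j>s$ we have $\nabla^jQ=0$, so

$$|\nabla^jSf(x)|=|\nabla^jS(f-Q)(x)|\le\epsilon^{-j}\|\nabla^jk\|_{L^1}\cdot C\epsilon^s.$$

ii) Let $m=\lfloor\eta\rfloor$. All derivatives of $f$ of order at most $m$ are bounded by $C\epsilon^{s-\eta}$. This also controls the Hölder quotient when $t=|x-y|>1$. For $t\le1$,

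$$|\nabla^mf(x)-\nabla^mf(y)|\le\begin{cases}C\epsilon^{s-m-1}t&\text{if }t\le\epsilon,\\ C\epsilon^{s-m}&\text{if }t>\epsilon\text{ and }m>s,\\ Ct^{s-m}&\text{if }t>\epsilon\text{ and }m=\lfloor s\rfloor.\end{cases}$$

In each case the bound is at most $C\epsilon^{s-\eta}t^{\eta-m}$. ∎

## Appendix B. Proof of the common graph representation (Proposition 3)

**The charts contain a fixed ball.** Let $x\in\mathcal M$ and $\psi=\varphi_x^{-1}$. We have $\|\nabla\psi\|_\infty\le L_0$ for some $L_0\ge1$ depending only on $p$ and $K$. We claim that the open set $\varphi_x(U_x)$ contains $B^d(0,r_0)$, where $r_0=1/(KL_0)$.

Let $t$ be the largest radius such that $B^d(0,t)\subset\varphi_x(U_x)$, and suppose that $t<r_0$. Then $\psi$ maps $B^d(0,t)$ into $\mathcal M\cap\overline{B^p(x,L_0t)}$, a compact subset of $U_x$. So $\varphi_x(U_x)$ contains the closed ball of radius $t$. Being open, it contains a larger ball, which is a contradiction.

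Since $\nabla\psi\in\mathcal H^\beta_C$, we can now fix $r\le r_0/6$, depending only on $p,d,\beta,K$, such that every chart of either manifold satisfies

$$\|\nabla\psi(\xi)-\nabla\psi(0)\|\le1/5\quad\text{for }|\xi|<6r.\tag{6}$$

**Choice of the plane.** Pick $x\in\mathcal M\cap B^p(y,r)$ and $x^\star\in\mathcal M^\star\cap B^p(y,r)$, with tangent spaces $T$ and $T^\star$. If one of the manifolds misses the ball, use any $d$-plane as its tangent space and take its weight and its graph map to be zero.

The singular value decomposition provides orthonormal bases $(e_i)$ of $T$ and $(e_i^\star)$ of $T^\star$ such that $\langle e_i,e_j^\star\rangle=c_i\delta_{ij}$ with $c_i\ge0$. These are the principal vectors (see Björck and Golub, 1973). The vectors $n_i=(e_i+e_i^\star)/|e_i+e_i^\star|$ are orthonormal, and

$$\langle n_i,e_j\rangle=\langle n_i,e_j^\star\rangle=\delta_{ij}\sqrt{(1+c_i)/2}.$$

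Complete them to an orthonormal basis of $\mathbb R^p$. Let $(u,v)$ be the resulting coordinates and put $P(u,v)=u$. Then

$$|P\zeta|\ge|\zeta|/\sqrt2\quad\text{for all }\zeta\in T\cup T^\star.\tag{7}$$

The rest of the argument is the same for both manifolds, so we treat $\mathcal M$.

**The graph.** Let $\psi=\varphi_x^{-1}$ and $\Lambda=P\circ\psi$ on $B^d(0,6r)$. The map $\nabla\psi(0)$ is an isometry onto $T$, and $1/\sqrt2-1/5>1/2$. So (6) and (7) give

$$|\Lambda(\xi)-\Lambda(\xi')|\ge|\xi-\xi'|/2.$$

By the inverse function theorem, $\Lambda$ is a diffeomorphism onto an open set containing $B^d(Px,3r)$, and hence containing $V=B^d(Py,2r)$. We have $\|\nabla(\Lambda^{-1})\|\le2$, and the identity $\nabla(\Lambda^{-1})=(\nabla\Lambda)^{-1}\circ\Lambda^{-1}$ together with the chain rule gives $\Lambda^{-1}\in\mathcal H^{\beta+1}_C(V)$.

The map $\Phi=\psi\circ\Lambda^{-1}:V\to\mathcal M$ satisfies $P\Phi(u)=u$. Thus $\Phi(u)=(u,g(u))$ with $g\in\mathcal H^{\beta+1}_C(V)$. Moreover $\Phi(V)$ contains $\mathcal M\cap B^p(y,r)$. Indeed, a point $z$ of this set has $|z-x|<2r<K^{-1}$, so $z=\psi(\xi)$ with $|\xi|<2r$. Then $\Lambda(\xi)=Pz\in V$, and $z=\Phi(Pz)$.

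**The weight.** The formula for the volume measure of a graph now gives (2) with

$$a=(\rho\circ\Phi)\,(f_\mu\circ\Phi)\,\det\big(\mathrm{Id}+\nabla g^\top\nabla g\big)^{1/2}\quad\text{on }V.$$

Each factor is nonnegative and belongs to $\mathcal H^\beta_C(V)$. For the second one, write $f_\mu\circ\Phi=(f_\mu\circ\psi)\circ\Lambda^{-1}$.

The function $a$ vanishes outside $P(\operatorname{supp}\rho)$, a compact subset of $B^d(Py,r)$, so its extension by zero lies in $\mathcal H^\beta_C(\mathbb R^d)$. Finally, multiply $g$ by a smooth cutoff that equals $1$ on $B^d(Py,r)$ and is compactly supported in $V$. This extends $g$ to a map in $\mathcal H^{\beta+1}_C(\mathbb R^d,\mathbb R^{p-d})$ and does not affect (2). ∎
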